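\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage{hyperref}

\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\An}{\mathbf{A}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\sn}{|\!|\!|}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Anisotropic State-Feedback Control of Slowly Varying Plants
from a Convex Set:\\ the Exact Price of Adaptation}
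\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear discrete time plant is driven by a random disturbance whose law
is restricted only by a bound $a$ on its anisotropy per step. The plant is
unknown as well: its parameters enter through the disturbance channel and
drift arbitrarily slowly in a compact convex set of stabilizable models.
For a measured state and a positive definite quadratic cost, we find the
infimum of the worst-case anisotropic norm over all deterministic causal
controllers, including nonlinear and adaptive ones. It is given by the
determinant formula of known-plant synthesis, maximized over the models,
with one more constraint: the scalar multiplier must exceed $\Gamma^2$,
where $\Gamma$ is the minimax adaptive $\ell_2$ gain of the set. When
$\Gamma$ exceeds the largest known-plant $\Hinf$ level, there is a
critical anisotropy level, which is positive apart from a degenerate
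all-pass case. Up to this level, measuring the parameters does not improve
the optimum. Above it, adaptation has a strictly positive price, forced by
disturbances that spend a fixed share of their energy in a short burst.
For any tolerance, a single controller is optimal within that tolerance at
all levels $0\leqslant a\leqslant\infty$ at once. It is assembled from
Riccati gains and any adaptive controller whose gain is close to $\Gamma$,
and it needs no persistent excitation. We do not compute $\Gamma$ in
general; in an example, both $\Gamma$ and the critical level are found in
closed form.
\end{abstract}

\section{Introduction}

A controller for attenuating random disturbances is designed from a model
of the noise and a model of the plant, and in practice both are inexact.
The classical theories treat the noise in opposite ways. LQG design trusts
the white noise hypothesis, while $\Hinf$ design uses no statistics at
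all. Relative entropy allows a graded amount of trust. It underlies both
minimax LQG control~\cite{PJD} and the anisotropy-based theory of
Vladimirov, Kurdyukov and Semyonov~\cite{VKS95,DVKS}, which is surveyed
in~\cite{survey}.

In the latter theory, performance is measured by the $a$-anisotropic norm.
This is the largest root mean square gain over the disturbances that lie
within $a$ nats per step of a Gaussian white noise of some intensity. Its
finite horizon form, which admits nonstationary and non-Gaussian laws, is
studied in~\cite{VDK,MKV}. For a known plant, the optimal controller was
described in~\cite{VKS96} by coupled Riccati equations. Tchaikovsky,
Kurdyukov and Timin~\cite{TKT} replaced these equations by a convex
program. After its matrix variables are eliminated, their bound on the
squared norm takes the form
$\inf_\eta\{\eta-\e^{-2a/m}\psi_\Delta(\eta)\}$. Here $\Delta$ labels the
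plant, $m$ is the dimension of the disturbance, and $\psi_\Delta(\eta)^m$
is a determinant attached to the $\Hinf$ Riccati equation of level
$\sqrt\eta$.

Parametric uncertainty was brought into the theory in~\cite{KM} and, by
means of matrix inequalities, in~\cite{AB,BA}. These works optimize or
certify upper bounds for linear closed loops at a level $a$ fixed in
advance. They do not determine the best performance that feedback can
deliver. A linear controller cannot learn the plant, and for a large
uncertainty set it may not even stabilize it.

Adaptive control addresses this question at the two ends of the scale. For
white noise ($a=0$), self-tuning controllers attain the average cost of a
known plant~\cite{AW,CK}, although adaptive loops can be very
fragile~\cite{Rohrs}. For arbitrary disturbances ($a=\infty$), a finite
$\ell_2$ gain is attainable~\cite{CP,CGHM}, but its infimum $\Gamma$ can be
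far larger than the known-plant $\Hinf$ level~\cite{MR,Vinnicombe}. Finding
$\Gamma$ is the subject of minimax adaptive control~\cite{DB}. Rantzer has
characterized it by a Bellman equation and solved several cases
explicitly~\cite{R20,R25}. So learning is free at one end of the scale and
can be expensive at the other.

This paper determines what happens in between. The state is measured, the
cost is positive definite, and the parameters enter through the
disturbance channel and drift arbitrarily slowly in a compact convex set
$\cD$ of stabilizable models. We prove that the optimal norm $\gamma_*(a)$
over all deterministic causal controllers is given by
\begin{equation}\label{eq:main}
\gamma_*(a)^2=\inf_{\eta>\Gamma^2}\ \max_{\Delta\in\cD}
\left\{\eta-\e^{-2a/m}\psi_\Delta(\eta)\right\},
\qquad 0\leqslant a\leqslant\infty .
\end{equation}
For controllers that measure the parameters, the same formula holds with
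$\Gamma$ replaced by the largest known-plant $\Hinf$ level. The only effect
of having to learn the plant is therefore a shorter range for the
multiplier $\eta$. As long as the new constraint is slack, adaptation costs
nothing. Beyond a critical level the constraint is active and
$\gamma_*(a)^2$ is affine in $\e^{-2a/m}$. Moreover, one controller comes
within any prescribed tolerance of~\eqref{eq:main} at every level, so $a$
need not be known either. In particular, nearly optimal worst-case LQG cost
and nearly optimal adaptive $\ell_2$ gain are compatible.

The construction rests on two observations. First, the residuals of a wrong
model are obtained from the true disturbance by a volume-preserving map.
They have the right entropy automatically, and only their energy has to be
learned. This is an online least squares problem, which requires no
identification. Second, online learning fails while signals grow
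geometrically, which is how worst-case disturbances of adaptive loops can
behave~\cite{R20}. Control must then pass to a minimax adaptive controller,
and an abrupt switch may waste a fixed share of the energy. We show that
averaging over $J$ geometrically spaced switching thresholds reduces this
share to $O(1/J)$. This is what makes the exact constant $\Gamma$ appear
in~\eqref{eq:main}.

Several ingredients are borrowed. Averaging of closed-loop responses is the
convexity behind the Youla parametrization~\cite{BB}. Online gradient
descent is due to Zinkevich~\cite{Zinkevich} and was applied to
disturbance-feedback policies in~\cite{ABHKS}. The use of nonlinear
strategies to reconcile mean square and $\Hinf$ objectives goes back at
least to the filtering results of~\cite{HK}. Arbitrarily slow variation is
used, as in~\cite{PT}, to make a multiplier condition necessary.

Section~\ref{sect:statement} formulates the problem.
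Section~\ref{sect:solution} proves the lower bound, constructs the
controller and finds the critical level. Section~\ref{sect:example} works
out an example, and Section~\ref{sect:conclusion} lists what remains open.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm
of matrices, $|x|_M^2:=x^\T Mx$, and $M\succ0$ for positive definiteness.
For a sequence $s$, let $\|s\|_n^2:=\sum_{k=1}^n|s_k|^2$. The subscript is
dropped when the whole interval under discussion is meant. Capital letters
denote stacked vectors, such as $W=(w_1,\dots,w_N)$. Expectation and
differential entropy are denoted by $\E$ and $\h$.

A map $W\mapsto V$ is called \emph{triangular} if $v_k=M_kw_k+b_k$, where
$M_k$ and $b_k$ are Borel functions of $w_1,\dots,w_{k-1}$ and
$\det M_k=1$. Such a map is a bijection. By Fubini's theorem it preserves
Lebesgue measure, and hence differential entropy.

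\section{Problem statement}\label{sect:statement}

The plant has state $x_k\in\R^{n_x}$, control $u_k\in\R^{m_u}$, disturbance
$w_k\in\R^m$ and controlled output $z_k$. With
$\xi_k:=(x_k,u_k)$ and $\xi_0=0$, its equations for $k\geqslant1$ are
\begin{equation}\label{eq:plant}
x_k=Ax_{k-1}+B_uu_{k-1}+B_wy_k,\qquad
y_k=\Delta_k\xi_{k-1}+w_k,\qquad z_k=G\xi_k .
\end{equation}
The disturbance is indexed by the time at which it reaches the state. The
matrices $\Delta_k$ are unknown and belong to a known nonempty set $\cD$.
Put $F_\Delta:=[A\ \ B_u]+B_w\Delta$. The following assumptions hold
throughout.
\begin{itemize}
\item[(A1)] The matrices $B_w$ and $G$ have full column rank.
\item[(A2)] The set $\cD$ is compact and convex, and $F_\Delta$ is a
stabilizable pair for each $\Delta\in\cD$.
\end{itemize}
With $B_w=I$ this covers every compact convex set of stabilizable pairs,
such as a polytope or a norm ball. It also covers ARX models, whose state
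consists of past inputs and outputs. No common stabilizing gain is assumed.

A \emph{controller} $\cK$ is a sequence of Borel maps
$u_k=\cK_k(x_1,\dots,x_k)$. By (A1), it may equally be viewed as a causal
function of $y$. The sequence $y$ then determines $\xi$, and we write
\[
w_k^\Delta:=y_k-\Delta\xi_{k-1}
\]
for the disturbance that explains the data under a constant parameter
$\Delta$. An \emph{informed controller} may also use
$\Delta_1,\dots,\Delta_k$.

Let $W$ be a random vector in $\R^{Nm}$ with $0<\E|W|^2<\infty$. Its
anisotropy~\cite{VDK,MKV} is
\[
\An(W):=\frac{Nm}{2}\ln\frac{2\pi\e\,\E|W|^2}{Nm}-\h(W),
\]
with $\An(W)=\infty$ if $W$ has no density. For $0\leqslant a\leqslant
\infty$ and $\delta\geqslant0$, define
\begin{equation}\label{eq:norm}
\sn\cK\sn_{a,\delta}^2:=\limsup_{N\to\infty}\
\sup_{|\Delta_{k+1}-\Delta_k|\leqslant\delta}\ \
\sup_{\An(W)\leqslant Na}\ \frac{\E|Z|^2}{\E|W|^2},
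\end{equation}
where the first supremum is over deterministic sequences in $\cD$. For a
stable linear time invariant closed loop this is the usual $a$-anisotropic
norm~\cite{MKV}. For a nonlinear loop it matters that all laws are
admitted in~\eqref{eq:norm}, since a disturbance produced by unmodelled
dynamics need be neither Gaussian nor stationary.

\begin{problem}\label{problem}
For given $a$ and $\gamma$, decide whether some controller satisfies
$\sn\cK\sn_{a,\delta}<\gamma$ for some $\delta>0$, and construct one if so.
\end{problem}

The answer involves the \emph{minimax adaptive gain} $\Gamma=\Gamma(\cD)$.
This is the infimum of the numbers $g$ for which some controller ensures
\begin{equation}\label{eq:gain}
\|z\|_N\leqslant g\|w^\Delta\|_N\qquad
\text{for all $N$, all $y$ and all $\Delta\in\cD$.}
\end{equation}
Only constant parameters appear in this definition. We also put
$\Gamma_0:=\sup_{\Delta\in\cD}\Gamma(\{\Delta\})\leqslant\Gamma$.

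\section{Problem solution}\label{sect:solution}

Absorb one element of $\cD$ into $[A\ \ B_u]$ and apply a preliminary
feedback that stabilizes it. This is an invertible linear change of $\xi$.
It preserves (A1), (A2) and changes the drift rate by at most a constant
factor. We therefore assume that $A$ is Schur stable. The letter $C$
denotes constants that may change from line to line.

\subsection{Minimax adaptive gain}

The first lemma is of a known type~\cite{FB,CP}. We include its short
proof.

\begin{lemma}\label{lemma:finite}
The gain $\Gamma$ is finite.
\end{lemma}

\begin{proof}
Put $X_k:=\|x\|_k^2$. A static gain that stabilizes one model stabilizes
the nearby models with uniform estimates. By compactness, there are a
finite list of gains and a number $c>0$ such that every $\Delta\in\cD$ has
a \emph{suitable} gain in the list. This means that
$X_k\leqslant(1+c)X_s+c\|w\|_k^2$ whenever that gain is used at the times
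$s,\dots,k-1$.

Use the gains cyclically from time $0$, replacing the gain introduced at
time $s$ at the first $k$ with $X_k>2(1+c)X_s$. One step
of~\eqref{eq:plant} shows that $X_k\leqslant C(X_s+\|w\|_k^2)$ up to and
including the time of replacement. When a suitable gain is replaced,
$X_k\leqslant X_k/2+c\|w\|_k^2$. Every time lies within one cycle after
such a replacement or after time $0$, and $X_0=0$. Hence
$X_k\leqslant C\|w\|_k^2$ for all $k$. Also $|z_k|\leqslant C|x_k|$.
\end{proof}

A disturbance of finite anisotropy has a density, so it cannot exploit a
null set of bad sequences. The next lemma shows that discontinuous
controllers gain nothing from this.

\begin{lemma}\label{lemma:burst}
For any controller and any $0<g<\Gamma$, there exist $N$ and a constant
parameter $\Delta\in\cD$ such that $|Z|>g|W|$ on a subset of $\R^{Nm}$ of
positive Lebesgue measure.
\end{lemma}

\begin{proof}
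Suppose this fails for $\cK$. Each map $Y\mapsto W^\Delta$ is triangular.
Using a countable dense subset of $\cD$, we see that
\[
\Omega_N:=\{Y\in\R^{Nm}:\ |Z|\leqslant g|W^\Delta|\text{ for all }
\Delta\in\cD\}
\]
has full measure for every $N$. Call a string $(y_1,\dots,y_k)$
\emph{good} if it belongs to $\Omega_k$ and, for each $N>k$, almost all of
its continuations belong to $\Omega_N$. The empty string is good. By
Fubini's theorem, almost every one-step extension of a good string is good.
Starting from the empty string, attach inductively to each string reached a
dense sequence in $\R^m$ of such extensions.

Define a new controller as follows. It applies $u=0$ until the first
nonzero value $y_s$ appears; note that $w_s=y_s$. At time $s+j-1$,
$j\geqslant1$, it takes the first listed extension $y_j'$ of
$(y'_1,\dots,y'_{j-1})$ with $|y_j'-y_{s+j-1}|<\eps2^{-j}|y_s|$, and
applies the control that $\cK$ assigns to $(y'_1,\dots,y'_j)$. Since $A$ is
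stable, the actual trajectory and the shifted trajectory generated by $y'$
differ by at most $C\eps|w_s|$ in norm. The same is true of the
corresponding disturbances. The strings $y'$ are good, so the new
controller satisfies~\eqref{eq:gain} with $g+C\eps$ in place of $g$. For
small $\eps$ this contradicts $g<\Gamma$.
\end{proof}

\subsection{Riccati equation for a frozen plant}

Fix $\Delta\in\cD$ and write $F=F_\Delta$. We use the following standard
facts~\cite{BasarBernhard,Stoorvogel}. The number $\Gamma(\{\Delta\})$ is
the optimal state-feedback $\Hinf$ level, which is the same for linear and
nonlinear controllers. For $\eta>\Gamma(\{\Delta\})^2$, there is a unique
matrix $\Phi=\Phi(\Delta,\eta)\succ0$ such that
\begin{gather*}
\Psi:=\eta I-B_w^\T\Phi B_w\succ0,\qquad
|x|_\Phi^2=\min_u\left\{|G\xi|^2+|F\xi|^2_{\wt\Phi}\right\},\\
\text{where}\quad\wt\Phi:=\Phi+\Phi B_w\Psi^{-1}B_w^\T\Phi ,
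\end{gather*}
and the plant is stable under $u_k=Kx_k$, $w_k=L\xi_{k-1}$. Here
$K=K(\Delta,\eta)$ is the minimizing gain and
$L:=\Psi^{-1}B_w^\T\Phi F$. By the implicit function theorem, this
stabilizing solution is continuous on $\cD\times(\Gamma_0^2,\infty]$, where
$\eta=\infty$ stands for the LQ Riccati equation. Since
$\wt\Phi\succeq\Phi$, the undisturbed motion from a state $x$ under the
gain $K$ has output energy at most $|x|^2_\Phi$.

Define
\[
\psi_\Delta(\eta):=(\det\Psi)^{1/m},\qquad
\psi(\eta):=\min_{\Delta\in\cD}\psi_\Delta(\eta),
\]
and, with $\theta:=\e^{-2a/m}\in[0,1]$,
\begin{equation}\label{eq:values}
\gamma_*(a)^2:=\inf_{\eta>\Gamma^2}\{\eta-\theta\psi(\eta)\},\qquad
\gamma_0(a)^2:=\inf_{\eta>\Gamma_0^2}\{\eta-\theta\psi(\eta)\}.
\end{equation}
Both infima are finite because $0<\psi(\eta)\leqslant\eta$. They are
concave and upper semicontinuous in $\theta$, hence continuous on $[0,1]$.

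If $x_k=F\xi_{k-1}+B_ww_k$, then completing the squares gives, for any
$u_k$,
\begin{equation}\label{eq:identity}
|z_k|^2-\eta|w_k|^2+|F\xi_k|^2_{\wt\Phi}-|F\xi_{k-1}|^2_{\wt\Phi}
=|u_k-Kx_k|^2_\Lambda-|w_k-L\xi_{k-1}|^2_\Psi
\end{equation}
with a matrix $\Lambda\succ0$. In particular, the loop closed by $K$ and
started from rest satisfies
\begin{equation}\label{eq:brl}
\|z\|^2+\psi_\Delta(\eta)\|v\|^2\leqslant\eta\|w\|^2,\qquad
v_k:=\psi_\Delta(\eta)^{-1/2}\Psi^{1/2}(w_k-L\xi_{k-1}).
\end{equation}
The map $W\mapsto V$ is triangular. For any triangular map, the maximum
entropy property of the Gaussian law gives
\begin{equation}\label{eq:maxent}
\E|V|^2\geqslant\frac{Nm}{2\pi\e}\,\e^{2\h(W)/(Nm)}
=\e^{-2\An(W)/(Nm)}\,\E|W|^2 .
\end{equation}

The next lemma is the saddle point property of the worst-case noise
(compare~\cite{VKS96}), in the form needed below.

\begin{lemma}\label{lemma:noise}
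For $\Delta\in\cD$ and $\eta>\Gamma_0^2$, there exist a Gaussian sequence
$w^*$ and a number $p=p(\Delta,\eta)$, continuous in $(\Delta,\eta)$, with
the following properties.
\begin{itemize}
\item[(a)] $\h(w_1^*,\dots,w_N^*)=\frac{Nm}2\ln(2\pi\e)$ and
$\E\|w^*\|_N^2=Nmp+o(N)$.
\item[(b)] Let the frozen plant be driven by $w^*$. Let $\xi_0$ be a square
integrable function of a random element $\zeta$ independent of $w^*$, and
let $u_k$ be any Borel function of $\zeta,w_1^*,\dots,w_k^*$. Then
\[
\E\|z\|_N^2\geqslant Nm\,(\eta p-\psi_\Delta(\eta))-o(N),
\]
where the remainder depends neither on $\xi_0$ nor on the controls.
\item[(c)] $\psi_\Delta(\eta')\leqslant\psi_\Delta(\eta)+p\,(\eta'-\eta)$
for all $\eta'>\Gamma_0^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Take independent centred Gaussian vectors $\nu_k$ with covariance
$\psi_\Delta(\eta)\Psi^{-1}$, whose determinant is $1$. Generate $\xi^*$
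from rest by $u_k^*=Kx_k^*$ and $w_k^*=L\xi^*_{k-1}+\nu_k$. This recursion
is stable, which gives (a) and the continuity of $p$.
By~\eqref{eq:identity},
$\E\|z^*\|_N^2=Nm(\eta p-\psi_\Delta(\eta))+o(N)$.

In (b) we may assume $\E\|z\|_N^2<\infty$. The difference $d=\xi-\xi^*$ is
a trajectory with zero disturbance. Polarizing~\eqref{eq:identity} between
$\xi^*$ and $d$ yields
\[
(z_k^*)^\T Gd_k+(F\xi_k^*)^\T\wt\Phi Fd_k
-(F\xi_{k-1}^*)^\T\wt\Phi Fd_{k-1}=\nu_k^\T\Psi Ld_{k-1}.
\]
The right-hand side has zero mean, because $\nu_k$ is independent of
$d_{k-1}$. Summing, and using $\xi_0^*=0$ and (A1), we obtain
\[
\E\|z\|^2=\E\|z^*\|^2+\E\|Gd\|^2-2\E(F\xi_N^*)^\T\wt\Phi Fd_N
\geqslant\E\|z^*\|^2-C\,\E|\xi_N^*|^2 .
\]
The last term is bounded, which proves (b).

For (c), apply $w^*$ to the loop closed by $K(\Delta,\eta')$.
By~\eqref{eq:brl}, \eqref{eq:maxent} and (a), its expected output energy is
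at most $Nm(\eta'p-\psi_\Delta(\eta'))+o(N)$. Compare this with (b).
\end{proof}

By (c), the functions $\psi_\Delta$ and $\psi$ are concave. As
$\eta\to\infty$, the convex function $\eta-\psi_\Delta(\eta)$ tends,
uniformly on $\cD$, to the LQG cost per disturbance component,
$\frac1m\tr(B_w^\T\Phi(\Delta,\infty)B_w)$. It is therefore nonincreasing,
and
\begin{equation}\label{eq:ends}
\gamma_*(0)^2=\gamma_0(0)^2
=\max_{\Delta\in\cD}\frac1m\tr(B_w^\T\Phi(\Delta,\infty)B_w),
\qquad\gamma_*(\infty)=\Gamma .
\end{equation}

\subsection{Lower bound for arbitrary controllers}

\begin{theorem}\label{theorem:lower}
Let (A1), (A2) hold, $0\leqslant a\leqslant\infty$ and $\delta>0$. Then
every controller satisfies $\sn\cK\sn_{a,\delta}\geqslant\gamma_*(a)$, and
every informed controller satisfies
$\sn\cK\sn_{a,\delta}\geqslant\gamma_0(a)$.
\end{theorem}

\begin{proof}
For $a=0$, this follows from~\eqref{eq:ends} and the optimality of LQG
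control under white noise. Let $a>0$. By continuity, it suffices to prove
the bound $\gamma_*(a')$ for each $a'\in(0,a)$. Put
$\theta=\e^{-2a'/m}\in(0,1)$ and $f(\eta)=\eta-\theta\psi(\eta)$. The
function $f$ is convex and tends to infinity with $\eta$.

Call $\Delta$ \emph{active} at $\eta$ if $\psi_\Delta(\eta)=\psi(\eta)$.
For an active $\Delta$, Lemma~\ref{lemma:noise}(c) shows that
$1-\theta p(\Delta,\eta)$ is a subgradient of $f$ at $\eta$. Since $\cD$ is
convex and bounded, the parameter can move between any two of its values
in a fixed number $M$ of steps with drift at most $\delta$. The
disturbances below consist of independent consecutive pieces. We may assume
$\E|Z|^2<\infty$, so that Lemma~\ref{lemma:noise}(b) applies to each piece
of worst-case noise.

\emph{Case 1: $f$ attains its minimum over $(\Gamma^2,\infty)$ at a point
$\eta_0$.} The subgradients of $f$ are nonpositive to the left of $\eta_0$
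and nonnegative to the right. By compactness and continuity, there are
$\Delta'$, $\Delta''$ active at $\eta_0$ whose values of $p$ satisfy
$\theta p'\geqslant1\geqslant\theta p''$. Choose $t\in[0,1]$ with
$tp'+(1-t)p''=1/\theta$.

Use the parameter $\Delta'$ and its noise $w^*$ for
$\lfloor t(N-M)\rfloor$ steps. Move to $\Delta''$ in $M$ steps under
standard white noise, and use $\Delta''$ and its noise for the remaining
time. Then $\h(W)=\frac{Nm}2\ln(2\pi\e)$ and $\E|W|^2=Nm/\theta+o(N)$.
Hence $\An(W)=Na'+o(N)\leqslant Na$ for large $N$, while
\[
\E|Z|^2\geqslant Nm\,(\eta_0/\theta-\psi(\eta_0))-o(N).
\]
Thus $\sn\cK\sn_{a,\delta}^2\geqslant f(\eta_0)=\gamma_*(a')^2$.

\emph{Case 2: the minimum is not attained.} Then $f$ is strictly increasing
on $(\Gamma^2,\infty)$. Take $\eta>\Gamma^2$, a parameter $\Delta$ active
at $\eta$, and $p=p(\Delta,\eta)$. The number $b:=1/\theta-p$ is positive.
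For $0<g<\Gamma$, Lemma~\ref{lemma:burst} provides a horizon $N_0$, a
parameter $\Delta^0$ and a bounded set of positive measure on which
$|Z|>g|W|$. Let the \emph{burst} $W^0$ be uniformly distributed on this
set, and define $\sigma>0$ by $\E|W^0|^2=Nmb\sigma^2$.

Start with $\Delta^0$ and $W^0$. Move to $\Delta$ in $M$ steps under white
noise of covariance $\sigma^2I$, and continue with $\Delta$ and
$\sigma w^*$. Since $\sigma^2$ is proportional to $1/N$,
\[
\h(W)=\tfrac{Nm}2\ln(2\pi\e\sigma^2)+O(\ln N),\qquad
\E|W|^2=Nm\sigma^2(1/\theta+o(1)).
\]
Again $\An(W)=Na'+o(N)$. Applying Lemma~\ref{lemma:noise}(b) to the signals
divided by $\sigma$, we get
\[
\E|Z|^2\geqslant Nm\sigma^2\left(g^2b+\eta p-\psi(\eta)-o(1)\right).
\]
As $\eta>g^2$, this gives
$\sn\cK\sn_{a,\delta}^2\geqslant g^2-\theta\psi(\eta)$. The right-hand side
tends to $\gamma_*(a')^2$ as $g\uparrow\Gamma$ and
$\eta\downarrow\Gamma^2$.

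For an informed controller, repeat the argument with $\Gamma_0$ in place of
$\Gamma$. Only the choice of the burst changes. Take $\Delta^0$ with
$\Gamma(\{\Delta^0\})>g$ and apply Lemma~\ref{lemma:burst} to the set
$\{\Delta^0\}$.
\end{proof}

\subsection{Hand-over to a minimax adaptive controller}

Fix numbers $\Gamma^2<\eta_1<\dots<\eta_r$. Put $g=\sqrt{\eta_1}$, and let
$\cK^{\rm s}$ be a controller satisfying~\eqref{eq:gain}. In this
subsection and the next, the constants $C$ depend only on the plant data,
$\cD$ and $\eta_1,\dots,\eta_r$.

The \emph{hand-over controller} has four parameters: an estimate
$\wh\Delta\in\cD$, a probability vector $\mu\in\R^r$, a threshold
$\ell\geqslant0$ and an integer $J\geqslant1$. It starts from rest,
receives $y$ and forms the residual $\wh w:=w^{\wh\Delta}$. Using $\wh w$
as the disturbance, it simulates from rest $r+1$ closed loops around the
model $F_{\wh\Delta}$:
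\begin{itemize}
\item the trajectories $\xi^i$ under the gains $K(\wh\Delta,\eta_i)$, with
the signals $z^i$, $v^i$ of~\eqref{eq:brl};
\item the trajectory $\xi^{\rm s}$ under the controller $\cK^{\rm s}$.
\end{itemize}
The difference $d:=\sum_i\mu_i\xi^i-\xi^{\rm s}$ is a trajectory of the
model with zero disturbance. For $j=0,\dots,J-1$, let $\tau_j$ be the first
time $k$ with $\|\wh w\|_k>2^j\ell$, or $\infty$ if there is none. Let
$d^j$ be the zero-disturbance trajectory that has the controls of $d$
before $\tau_j$ and is closed by the gain $K(\wh\Delta,\eta_1)$ from
$\tau_j$ on. The controller applies the control component of the
right-hand side of
\begin{equation}\label{eq:blend}
\xi=\frac1J\sum_{j=0}^{J-1}(\xi^{\rm s}+d^j).
\end{equation}
This rule is causal. The equality in~\eqref{eq:blend} holds because both
sides obey the model $F_{\wh\Delta}$ with the same disturbance $\wh w$ and
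the same control.

\begin{lemma}\label{lemma:handover}
Take any $y$ and any horizon $n$. Put $\cE:=\|\wh w\|_n^2$, and let
$\lambda$ be the fraction of the indices $j$ with $\tau_j\leqslant n$.
Then, on this horizon:
\begin{itemize}
\item[(a)] $\|\xi\|$, $\|z^i\|$ and $\|v^i\|$ are at most $C\sqrt\cE$,
while $\sqrt\cE$ and $\|y\|$ are at most $C\|\xi\|$;
\item[(b)] $\|z\|^2\leqslant(1-\lambda)\sum_i\mu_i\|z^i\|^2
+\lambda g^2\cE+C\cE/J$;
\item[(c)] $\|z\|\leqslant g\|w^\Delta\|+C2^J\ell$ for every
$\Delta\in\cD$.
\end{itemize}
\end{lemma}

\begin{proof}
By~\eqref{eq:gain}, \eqref{eq:brl} and (A1), the norms of $\xi^i$, $v^i$,
$\xi^{\rm s}$ and $d$ on every initial interval are at most $C$ times that
of $\wh w$. The state component of $d^j$ at time $\tau_j$ is
$F_{\wh\Delta}d_{\tau_j-1}$. It does not involve $\wh w_{\tau_j}$, however
large that may be. The undisturbed motion that follows has energy at most
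$C|d_{\tau_j-1}|^2$. Therefore
\begin{equation}\label{eq:dj}
\|d^j\|\leqslant C\min\{\sqrt\cE,\,2^j\ell\}.
\end{equation}
This proves the first half of (a). The second half follows
from~\eqref{eq:plant}, because $B_w$ is injective.

If $\tau_j>n$, then $\xi^{\rm s}+d^j=\sum_i\mu_i\xi^i$, whose output energy
is at most $\sum_i\mu_i\|z^i\|^2$. If $\tau_j\leqslant n$, then
$2^j\ell<\sqrt\cE$ and
\[
\|G(\xi^{\rm s}+d^j)\|^2\leqslant(g\sqrt\cE+C2^j\ell)^2
\leqslant g^2\cE+C2^j\ell\sqrt\cE .
\]
The sum of $2^j\ell$ over these $j$ is at most $2\sqrt\cE$. Now (b) follows
from~\eqref{eq:blend} and the convexity of the energy.

Under the parameter $\Delta$, the simulated trajectory $\xi^{\rm s}$ is
explained by the disturbance
\[
\wh w_k+(\wh\Delta-\Delta)\xi^{\rm s}_{k-1}
=w_k^\Delta+(\wh\Delta-\Delta)(\xi^{\rm s}_{k-1}-\xi_{k-1}).
\]
Hence~\eqref{eq:gain} gives
$\|G\xi^{\rm s}\|\leqslant g\|w^\Delta\|+C\|\xi-\xi^{\rm s}\|$. Since
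$\|\xi-\xi^{\rm s}\|\leqslant C2^J\ell$ by~\eqref{eq:blend}
and~\eqref{eq:dj}, we obtain (c).
\end{proof}

\subsection{Adaptive anisotropic suboptimal controller}

Let $0<\eps<1/2$. Put $J:=\lceil1/\eps\rceil$ and $\beta:=4^{-J}\eps^4$.
Choose an integer $R$ with $(1+\beta)^{-R}\leqslant\eps$ and
$(1-\eps^2)^{R-1}\leqslant\eps$, and set
\[
T:=\lceil2R^2/\eps\rceil,\qquad\delta:=\min\{\eps^4,\eps/T\}.
\]
The controller divides time into \emph{episodes}, and groups consecutive
episodes into \emph{epochs}. It stores $\wh\Delta$ and $\mu$, which are
initially arbitrary, and a number $S$, which is initially zero.
\begin{enumerate}
\item At the start of an episode, launch a fresh hand-over controller with
the parameters $\wh\Delta$, $\mu$, $\ell=\sqrt{\beta S}$ and $J$. Feed it
the actual values $y_k$ and apply its controls. It computes its own
trajectory $\bar\xi$ from rest by the first equation in~\eqref{eq:plant},
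and forms all residuals from $\bar\xi$.
\item End the episode at the first step $n$, counted from its start, with
$|\bar\xi_n|\leqslant\eps\|\bar\xi\|_n$. Let $\cE$ and $\lambda$ be as in
Lemma~\ref{lemma:handover}. The episode is called \emph{large} if
$\cE>\eps^2S$, and \emph{moderate} otherwise.
\item After a moderate episode with $S>0$, form from its data the convex
functions
\[
\varphi(\Delta):=\|w^\Delta\|^2,\qquad
\chi(\mu):=(1-\lambda)\sum_i\mu_i\|z^i\|^2 .
\]
Update $\wh\Delta$ and $\mu$ by one gradient step of size $1/(\eps S)$ for
$\varphi$ and $\chi$ respectively, followed by Euclidean projection onto
$\cD$ and onto the probability simplex.
\item After every episode, add $\cE$ to $S$. If the current epoch has
lasted at least $T$ steps, end it and reset $S$ to zero.
\end{enumerate}

Concatenating the signals $v^i$ of the episodes gives a vector $V^i$ on
any horizon. For a fixed parameter sequence, $W\mapsto V^i$ is triangular.
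Indeed, $\wh w_k-w_k$ and the estimate in force at step $k$ are both
determined by the past. The next lemma is the adaptive counterpart
of~\eqref{eq:brl}. It holds for every disturbance sequence.

\begin{lemma}\label{lemma:path}
Let $\eps$ be sufficiently small and
$|\Delta_{k+1}-\Delta_k|\leqslant\delta$. For every $N$ and $W$ there is a
set $\cX\subset\{1,\dots,N\}$, depending measurably on $W$, such that for
all $i$
\begin{equation}\label{eq:path}
\|z\|^2+\psi(\eta_i)\sum_{k\notin\cX}|v_k^i|^2
\leqslant(\eta_i+C\eps)\|w\|^2,\qquad\|v^i\|\leqslant C\|w\| .
\end{equation}
If $N\geqslant T$, then $\cX$ has at most $\eps N$ elements.
\end{lemma}

\begin{proof}
Cut the last episode and epoch at time $N$, and classify the cut episode by
its energy so far. Within each episode put $\bar z:=G\bar\xi$ and
$\bar w_k:=y_k-\Delta_k\bar\xi_{k-1}$, where $\bar\xi_{k-1}$ is taken as
zero at the first step. By the stopping rule, an episode of length $n$
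satisfies
\begin{equation}\label{eq:growth}
\|\bar\xi\|_k^2\leqslant(1-\eps^2)^{n-1-k}\|\bar\xi\|_n^2,
\qquad0\leqslant k<n .
\end{equation}
In Steps 1--3 we work in one epoch and denote by $\Sigma$ the sum of the
energies $\cE$ of its episodes. Lemma~\ref{lemma:handover}(a) is used
throughout.

\emph{Step 1: large episodes.} Let $\Delta$ be the true parameter at the
last step of the episode. By~\eqref{eq:growth},
\[
\|w^\Delta-\bar w\|^2
\leqslant\delta^2\sum_{j\geqslant0}j^2(1-\eps^2)^j\,\|\bar\xi\|^2
\leqslant2\delta^2\eps^{-6}\|\bar\xi\|^2\leqslant C\eps^2\cE .
\]
Also $2^J\ell=\eps^2\sqrt S<\eps\sqrt\cE$. So
Lemma~\ref{lemma:handover}(c) gives
\begin{equation}\label{eq:large}
\|\bar z\|^2\leqslant\eta_i\|\bar w\|^2+C\eps\cE .
\end{equation}

\emph{Step 2: moderate episodes.} Those with $S=0$ are identically zero and
may be ignored. Let $\cM$ be the set of the others, excluding the last
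episode of the epoch. Consider projected gradient descent on a convex set
of diameter $D$, with nonincreasing step sizes $\alpha_t$ and gradients
$\nabla_t$. Its total loss exceeds that of any fixed point by at most
\[
\frac{D^2}{2\min_t\alpha_t}+\frac12\sum_t\alpha_t|\nabla_t|^2;
\]
see~\cite{Zinkevich}. Here the step size is $1/(\eps S)$, both gradients
have norm at most $C\cE$, and $\cE\leqslant\eps^2S$. Hence, over $\cM$,
this excess is at most $C\eps\Sigma$ for $\varphi$ and for $\chi$.

Compare $\mu$ with the $i$th vertex of the simplex. By
Lemma~\ref{lemma:handover}(b), the inequality $g^2\leqslant\eta_i$
and~\eqref{eq:brl},
\begin{align*}
\sum_\cM\|\bar z\|^2
&\leqslant\sum_\cM\left[(1-\lambda)\|z^i\|^2+\lambda\eta_i\cE\right]
+C\eps\Sigma\\
&\leqslant\sum_\cM\left[\eta_i\cE-(1-\lambda)\psi(\eta_i)\|v^i\|^2\right]
+C\eps\Sigma .
\end{align*}
Next compare $\wh\Delta$ with the true parameter $\Delta$ at the start of
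the epoch. We have $\cE=\varphi(\wh\Delta)$. The episodes in $\cM$ lie
within the first $T$ steps, where
$|\Delta_k-\Delta|\leqslant\delta T\leqslant\eps$. Thus
\[
\sum_\cM\cE\leqslant\sum_\cM\|w^\Delta\|^2+C\eps\Sigma
\leqslant\sum_\cM\|\bar w\|^2+C\eps\Sigma .
\]
If the last episode of the epoch is moderate, its values of
$\|\bar z\|^2$ and $\|v^i\|^2$ are at most $C\eps^2\Sigma$.

Call an episode \emph{calm} if $\cE\leqslant\beta S$. A calm episode is
moderate and has $\lambda=0$. Adding~\eqref{eq:large} to the above
estimates, we obtain for the whole epoch
\begin{equation}\label{eq:epoch}
\|\bar z\|^2+\psi(\eta_i)\sum_{\rm calm}\|v^i\|^2
\leqslant\eta_i\|\bar w\|^2+C\eps\Sigma .
\end{equation}

\emph{Step 3: exceptional steps.} Put into $\cX$ the last $R$ steps of each
of the last $R$ episodes of the epoch that are not calm, taking all steps
or episodes when there are fewer. An episode that is not calm multiplies
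$S$ by at least $1+\beta$. So the earlier episodes of this kind have total
energy at most $(1+\beta)^{-R}\Sigma\leqslant\eps\Sigma$. In each of the
last $R$ of them, if $n>R$, then~\eqref{eq:growth} gives
\[
\|v^i\|_{n-R}^2\leqslant C\|\bar\xi\|^2_{n-R}\leqslant C\eps\cE .
\]
Hence~\eqref{eq:epoch} remains true, with a larger $C$, when the sum is
extended to all steps outside $\cX$. For $N\geqslant T$ there are at most
$2N/T$ epochs, so $\cX$ has at most $2R^2N/T\leqslant\eps N$ elements.

\emph{Step 4: actual signals.} Now take norms over $[1,N]$. Inside an
episode, $x_k-\bar x_k=A(x_{k-1}-\bar x_{k-1})$. At the start of a new
episode this recursion has an additional input, namely $[A\ \ B_u]$ times
the terminal value of $\bar\xi$ in the previous episode. By the stopping
rule, these terminal values have total energy at most
$\eps^2\|\bar\xi\|^2$. Since $A$ is stable,
\[
\|\xi-\bar\xi\|+\|w-\bar w\|\leqslant C\eps\|\bar\xi\| .
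\]
Summing over the epochs therefore gives
\[
\|z\|^2+\psi(\eta_i)\sum_{k\notin\cX}|v^i_k|^2
\leqslant\eta_i\|w\|^2+C\eps\|\bar\xi\|^2 .
\]
For small $\eps$ we have $\|\bar\xi\|\leqslant2\|\xi\|\leqslant C\|z\|$,
so the last inequality implies $\|\bar\xi\|\leqslant C\|w\|$. Together with
$\|v^i\|\leqslant C\|\bar\xi\|$, this proves~\eqref{eq:path}.
\end{proof}

\begin{theorem}\label{theorem:upper}
Let (A1), (A2) hold and $\kappa>0$. There exist a controller and numbers
$\delta>0$ and $T$ such that, for every sequence in $\cD$ with
$|\Delta_{k+1}-\Delta_k|\leqslant\delta$:
\begin{itemize}
\item[(a)] $|Z|^2\leqslant(\Gamma^2+\kappa)|W|^2$ for all $N$ and $W$;
\item[(b)] $\E|Z|^2\leqslant(\gamma_*(a)^2+\kappa)\,\E|W|^2$ for all
$a\in[0,\infty]$, all $N\geqslant T$ and all random $W$ with
$\An(W)\leqslant Na$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\gamma_*^2$ is continuous in $\theta$ on the compact interval
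$[0,1]$, we can choose $\eta_1,\dots,\eta_r$ so that
\[
\min_i\{\eta_i-\theta\psi(\eta_i)\}\leqslant\gamma_*(a)^2+\kappa/2
\qquad\text{for all }a .
\]
In particular $\eta_1\leqslant\Gamma^2+\kappa/2$. Use the controller
described above. For small $\eps$, the bound~\eqref{eq:path} gives (a), and
hence (b) for $a=\infty$.

Let $a<\infty$, and put $\sigma^2:=\theta\,\E|W|^2/(Nm)$. Then
$\h(V^i)=\h(W)\geqslant\frac{Nm}2\ln(2\pi\e\sigma^2)$. Let $q$ be the
mixture of the centred Gaussian densities on $\R^m$ with covariances
$\sigma^2I$ and $\sigma^2I/\eps$, taken with weights $1-\eps$ and $\eps$.
Bound $q(v_k^i)$ from below by the first term for $k\notin\cX$, and by the
second for the at most $\eps N$ steps in $\cX$. Nonnegativity of relative
entropy gives
\begin{align*}
\h(V^i)&\leqslant-\E\sum_k\ln q(v_k^i)\\
&\leqslant\frac{Nm}2\ln(2\pi\sigma^2)+CN\eps\ln\frac1\eps
+\frac1{2\sigma^2}\,
\E\Big[\sum_{k\notin\cX}|v_k^i|^2+\eps|V^i|^2\Big].
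\end{align*}
Since $|V^i|\leqslant C|W|$, it follows that
\[
\E\sum_{k\notin\cX}|v_k^i|^2\geqslant
\left(\theta-C\eps\ln\tfrac1\eps\right)\E|W|^2 .
\]
Substituting this in~\eqref{eq:path}, we get for every $i$
\[
\E|Z|^2\leqslant\left(\eta_i-\theta\psi(\eta_i)
+C\eps\ln\tfrac1\eps\right)\E|W|^2 .
\]
The constant $C$ does not depend on $a$ or $\eps$, so a small $\eps$ gives
(b).
\end{proof}

\begin{corollary}\label{corollary:solution}
Under (A1), (A2), Problem~\ref{problem} is solvable if and only if
$\gamma>\gamma_*(a)$.
\end{corollary}

\begin{remark}
By the usual equivalence of Riccati equations and strict matrix
inequalities, $\psi_\Delta(\eta)$ is the supremum of $(\det\Psi)^{1/m}$
over the state-feedback inequalities of~\cite[Theorem~1]{TKT}, written for
the plant $F_\Delta$ with $D_{zw}=0$. Corollary~\ref{corollary:solution}
thus imposes those inequalities separately on each model. The models need
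share neither a gain nor a Lyapunov matrix. They share only the scalar
$\eta$, which must exceed $\Gamma^2$.
\end{remark}

\subsection{Critical anisotropy level}

Call $\cD$ \emph{nondegenerate} if, for some model attaining the maximum
in~\eqref{eq:ends}, the LQG-optimal closed loop $T_{ZW}$ is not all-pass.
Here all-pass means that $T_{ZW}^*T_{ZW}$ is a constant multiple of the
identity on the unit circle. We write $\psi'_-$ for the left derivative of
$\psi$. It is at least $1$, since $\eta-\psi(\eta)$ is nonincreasing.

\begin{corollary}\label{corollary:threshold}
Let (A1), (A2) hold. The infimum of $\sn\cK\sn_{a,\delta}$ over informed
controllers and $\delta>0$ equals $\gamma_0(a)$. If $\Gamma=\Gamma_0$, then
$\gamma_*=\gamma_0$. If $\Gamma>\Gamma_0$, put
$a_*:=\frac m2\ln\psi'_-(\Gamma^2)$. Then
\[
\begin{array}{ll}
\gamma_*(a)=\gamma_0(a) & \text{for }a\leqslant a_*,\\[3pt]
\gamma_*(a)^2=\Gamma^2-\e^{-2a/m}\psi(\Gamma^2)>\gamma_0(a)^2
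& \text{for }a>a_* .
\end{array}
\]
If in addition $\cD$ is nondegenerate, then $a_*>0$.
\end{corollary}

\begin{proof}
Take $\eta>\Gamma_0^2$ and the informed controller
$u_k=K(\Delta_k,\eta)x_k$. Sum~\eqref{eq:identity} with $\Delta=\Delta_k$
at step $k$. By uniform continuity, the terms with $\wt\Phi$ telescope up
to an error $o(1)\|z\|^2$ as $\delta\to0$. Hence
\[
(1-o(1))\|z\|^2+\psi(\eta)\|v\|^2\leqslant\eta\|w\|^2
\]
with a triangular map $W\mapsto V$. Together with~\eqref{eq:maxent} and
Theorem~\ref{theorem:lower}, this proves the first assertion.

If $\Gamma>\Gamma_0$, the convex function $\eta-\theta\psi(\eta)$ has left
derivative $1-\theta\psi'_-(\Gamma^2)$ at $\Gamma^2$. This is positive
exactly when $a>a_*$, and the two formulas follow from~\eqref{eq:values}.

It remains to show that $\psi'_->1$ everywhere if $\cD$ is nondegenerate.
Otherwise the convex nonincreasing function $\eta-\psi(\eta)$ reaches its
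limit $c:=\gamma_*(0)^2$ at some finite $\eta$. Let $\Delta$ be any model
attaining the maximum in~\eqref{eq:ends}, and close its loop by
$K(\Delta,\eta)$. By~\eqref{eq:identity}, on the unit circle
\[
\eta I-T_{ZW}^*T_{ZW}=\psi_\Delta(\eta)\,T_{VW}^*T_{VW},
\]
where $T_{VW}$ is stable and its feedthrough matrix has determinant $1$.
Average the eigenvalues of the left-hand side over both index and
frequency. By Jensen's formula, their geometric mean is at least
$\psi_\Delta(\eta)\geqslant\eta-c$. Their arithmetic mean is
$\eta-\|T_{ZW}\|_{\mathcal H_2}^2/m\leqslant\eta-c$. So all of them equal
$\eta-c$. This loop is then LQG-optimal and all-pass. Since the optimal
loop is unique, $\cD$ is degenerate.
\end{proof}

At small levels the drift can be dispensed with.

\begin{corollary}\label{corollary:constant}
Let (A1), (A2) hold, and let $\cD$ be nondegenerate and semialgebraic (for
example, a nondegenerate polytope). Denote by $\gamma_\Delta(a)$ the
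optimal norm for the known time invariant plant $F_\Delta$. Then, for all
sufficiently small $a>0$,
\[
\inf_\cK\sn\cK\sn_{a,0}=\max_{\Delta\in\cD}\gamma_\Delta(a)=\gamma_*(a).
\]
\end{corollary}

\begin{proof}
The function $\psi$ is semialgebraic, hence continuously differentiable for
large $\eta$. By the preceding proof $\psi'>1$, and $\psi'\to1$ at
infinity. So for small $a>0$ there is a point $\eta_0>\Gamma^2$ at which
$\psi$ is differentiable and $\theta\psi'(\eta_0)=1$. A model $\Delta$
active at $\eta_0$ has $p(\Delta,\eta_0)=1/\theta$. By
Lemma~\ref{lemma:noise}(c) and convexity, $\eta_0$ also minimizes
$\eta-\theta\psi_\Delta(\eta)$. Corollary~\ref{corollary:solution} for the
set $\{\Delta\}$ then gives $\gamma_\Delta(a)=\gamma_*(a)$. On the other
hand, every model satisfies
$\gamma_\Delta(a)\leqslant\inf_\cK\sn\cK\sn_{a,0}\leqslant\gamma_*(a)$, by
Theorem~\ref{theorem:upper}.
\end{proof}

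\begin{remark}
The construction uses $\cK^{\rm s}$ only through~\eqref{eq:gain}. Any
adaptive controller with a gain $g>\Gamma$ yields, within any tolerance,
the bound $\inf_{\eta\geqslant g^2}\{\eta-\theta\psi(\eta)\}$. This equals
$\gamma_*(a)^2$ for $a\leqslant\frac m2\ln\psi'_-(g^2)$. For a
nondegenerate set and small levels, the crude controller of
Lemma~\ref{lemma:finite} is therefore enough, and $\Gamma$ need not be
known. The constants are far from practical, however: our $T$ and
$1/\delta$ grow exponentially in $1/\eps$.
\end{remark}

\section{Numerical example}\label{sect:example}

Consider the cancellation of a measured signal that passes through an
unknown gain:
\[
x_{1,k}=w_{1,k},\qquad
x_{2,k}=c_k\,x_{1,k-1}+u_{k-1}+w_{2,k},\qquad|c_k|\leqslant3/2,
\]
with $z=(x_1,x_2,u)$. Here $m=2$ and $\theta=\e^{-a}$.

We first show that $\Gamma=2$. For $u=0$ and $c=\pm3/2$, the singular
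values of the closed loop are $2$ and $1/2$ at every frequency, and smaller
$|c|$ gives a smaller norm. So $\Gamma\leqslant2$. Conversely, take any
controller and let the first disturbance be $(2,0)$. Choose $s=\pm1$ with
$su_1\geqslant0$, take $c=3s/2$, and let the second disturbance be $(0,s)$.
Then $|Z|^2\geqslant4+16=4|W|^2$.

The Riccati solution is
$\Phi=\mathrm{diag}\big(1+c^2\eta/(2\eta-1),\,1\big)$. Hence
\[
\psi(\eta)^2=(\eta-1)\left(\eta-1-\frac{9\eta}{4(2\eta-1)}\right),\qquad
\Gamma_0^2=\frac{21+\sqrt{313}}{16}\approx2.418 .
\]
Corollary~\ref{corollary:threshold} now gives
\[
a_*=\ln\frac{317}{112\sqrt7}\approx0.0674,\qquad
\gamma_*(a)^2=4-\frac6{\sqrt7}\,\e^{-a}\quad\text{for }a\geqslant a_* .
\]
Table~\ref{table} compares the two optima with the controller $u=0$, whose
squared norm for constant parameters is
$\frac{17}8+\frac{15}8\sqrt{1-\e^{-2a}}$. That controller attains the
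optimal $\ell_2$ gain, yet it is far from optimal at moderate levels.

\begin{table}[ht]
\caption{Squared worst-case anisotropic norms}\label{table}
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Level $a$ & $0$ & $0.02$ & $a_*$ & $0.2$ & $0.7$ & $\infty$\\\hline
Measured parameter, $\gamma_0^2$
 & 1.563 & 1.743 & 1.880 & 2.066 & 2.310 & 2.418\\
Unknown parameter, $\gamma_*^2$
 & 1.563 & 1.743 & 1.880 & 2.143 & 2.874 & 4\\
Controller $u=0$
 & 2.125 & 2.496 & 2.791 & 3.202 & 3.752 & 4\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sect:conclusion}

Under assumptions (A1), (A2) and arbitrarily slow drift, anisotropic
state-feedback synthesis over all deterministic causal controllers reduces
to the Riccati equations of the individual models and the single number
$\Gamma$. Up to the critical level, ignorance of the plant does not affect
the worst-case norm. Beyond it, short bursts force an explicit loss. One
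controller is nearly optimal over the whole scale.

Several questions remain open here. We do not treat nonconvex model sets or
output feedback with a hidden state, and we do not compute $\Gamma$ in
general. For strictly constant parameters, $\gamma_*(a)$ is always an upper
bound, but we have shown it to be exact only at $a=0$, at $a=\infty$ and in
the setting of Corollary~\ref{corollary:constant}. Finally, the lower bound
above the critical level uses nonstationary disturbances, and we do not
claim it for the smaller class of stationary Gaussian ones.

\end{document}
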